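# Tight False-Positive Bounds for Asymmetric Support Vector Machines via the Core-Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Asymmetric Support Vector Machine (ASVM) enlarges a core-margin $\rho$ together with a class-margin $\gamma$. Its false-positive guarantee, like the best general margin bounds, has a capacity term of order at least $\gamma^{-2}$ and gains nothing from $\rho$. We prove that for the Gaussian kernel on $\mathbb R^d$ the true capacity is $\rho^{-2}\ln^{d-1}(e\rho/\gamma)$ if $d\ge2$, and $\rho^{-2}\min\{\ln^{1/2}(e\rho/\gamma),\rho^{-2}\}$ if $d=1$. The resulting bound holds for every distribution, and for all classifiers, margins and kernel widths simultaneously. For $\rho$ below a constant, a lower bound matches it in both margins, the sample size and the outlier fraction, including all logarithmic factors. Constants depend only on $d$.

**Index Terms**—Support Vector Machine, false-positive rate, margin bound, Gaussian kernel, Weierstrass preparation

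## 1 Introduction

A spam filter that discards a legitimate message does more harm than one that lets an advertisement through. Similar imbalances arise in medical screening and intrusion detection. In such tasks, one needs to know that a low false-positive rate on the training set will persist on new data.

Wu, Lin, Chien, Chen and Chen [1] designed the ASVM for this purpose. It pushes the positive region away from the origin of feature space by a *core-margin* $\rho$, and separates it from the negative class by a *class-margin* $\gamma<\rho$. Their main result [1, Theorem 5] concerns the Gaussian kernel. With probability $1-\delta$ over $m$ instances, the false-positive rate of every classifier in the class exceeds its fraction of negative outliers by at most

$$\sqrt{\frac2m\Big(\frac{1024}{\gamma^2}\ln\frac{17em\gamma^2}{512}\,\log_2(578m)+\ln\frac4\delta\Big)}.\tag{1}$$

Later margin bounds improve the logarithms and exploit a small outlier fraction. The best uniform one, due to Larsen and Schalburg [5], is optimal as a function of $\gamma$. It is still vacuous for $\gamma<m^{-1/2}$, and it does not involve the core-margin.

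In this paper, we determine the uniform false-positive bound as a function of both margins. For patterns in $\mathbb R^d$, put

$$L=\ln\frac{e\rho}{\gamma},\qquad \Delta=\begin{cases}\rho^{-2}L^{d-1},&d\ge2,\\ \rho^{-2}\min\{\sqrt L,\ \rho^{-2}\},&d=1.\end{cases}\tag{2}$$

We make three contributions. First, we replace (1) by $C_d\sqrt{(\Delta+\ln(1/\delta))/m}$, so the dependence on $1/\gamma$ drops from polynomial to polylogarithmic. The data may be unbounded, and the kernel width may be chosen after seeing them. Second, we give a sharper form for small outlier fractions (Theorem 4). Third, we prove that this form is optimal (Theorem 6). In particular, the exponent of $L$ is the dimension $d-1$ of the decision boundary, and no factor $\ln L$ can be saved.

Section 2 reviews earlier work and the tools we use. Section 3 describes positive regions by few parameters. Section 4 proves the upper bound, and Section 5 proves its tightness and compares it with known bounds. Section 6 concludes. Two analytic lemmas are proved in the Appendix.

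## 2 Preliminaries

This section places the result in the literature and fixes the setting.

### 2.1 Related Works

Bartlett and Mendelson [2] removed the logarithms from bounds of type (1). McAllester [3] and Grønlund, Kamma and Larsen [4] obtained bounds that improve with the fraction $\ell$ of margin violations. Larsen and Schalburg [5] matched the lower bound of [4] with an excess of order

$$\sqrt{\ell\Big(\frac{\ln(e/\ell)}{\gamma^2m}+\frac{\ln(e/\delta)}m\Big)}+\frac{\ln(e\gamma^2m)}{\gamma^2m}+\frac{\ln(e/\delta)}m.\tag{3}$$

Alon, Hanneke, Moran and Waknine [8] give optimal uniform convergence in terms of the fat-shattering dimension. For the Gaussian kernel on all of $\mathbb R^d$, that dimension has order $\gamma^{-2}$ even when $d=1$.

Other guarantees concern only the output of a specific algorithm. Hanneke and Kontorovich [6] prove the rate $(\gamma^{-2}+\ln(1/\delta))/m$ for the hard-margin SVM. Campi and Garatti [7] bound the risk through the number of active and violated constraints.

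On a ball of radius $R\ge q^{-1/2}$, the unit ball of the kernel $e^{-q|x-x'|^2}$ has metric entropy $O((R\sqrt q)^d\ln^{d+1}(1/\gamma)/(\ln\ln(1/\gamma))^d)$, by Kühn [9] and Steinwart and Fischer [10]. Belkin [11] gives polylogarithmic fat-shattering bounds on bounded domains. These estimates deteriorate as the domain grows or the kernel narrows.

Our proofs borrow several ideas. Binyamini and Novikov [12] use quantitative Weierstrass division to count monomials according to the dimension of an analytic set. Our Lemma 1 is in that spirit, but it preserves signs and has a cost linear in the growth exponent. Polyanskiy and Wu [13] count zeros of Gaussian sums by Jensen's formula, as we do for $d=1$. We also use a Calderón–Zygmund stopping rule, Fekete points, and a recursion modeled on Hénon maps. The sampling step of our lower bound follows the approach of [4].

### 2.2 ASVM and the Gaussian Kernel

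Let $\mathcal H_q$ be the Reproducing Kernel Hilbert Space of $e^{-q|x-x'|^2}$ on $\mathbb R^d$. Let $(x_i,y_i)_{i\le m}$ be drawn i.i.d. from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$. For $f\in\mathcal H_q$ with $\|f\|\le1$ and $0<\gamma<\rho$, define

$$\mathrm{fa}(f)=D\{(x,-1):f(x)>\rho-\gamma/2\},\qquad \hat\ell(f)=\tfrac1m\big|\{i:y_i=-1,\ f(x_i)>\rho-\gamma\}\big|.$$

This is the setting of [1, Theorem 5], with the normalization made explicit: an ASVM solution $(\mathbf w,\rho,\gamma)$ is divided by $\|\mathbf w\|$. For such a solution, $\hat\ell$ is at most the fraction of negative outliers, which is at most the ASVM parameter $\mu$ [1, (11)]. Since $|f|\le1$, we have $\mathrm{fa}(f)=0$ if $\rho>2$. We therefore assume $\rho\le2$.

Write $\mathcal H=\mathcal H_{1/2}$. By [14], $\mathcal H$ consists of the entire functions that are real on $\mathbb R^d$ and have finite norm

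$$\|f\|^2=\pi^{-d}\int_{\mathbb R^d}\int_{\mathbb R^d}|f(x+iy)|^2e^{-2|y|^2}\,dx\,dy,\tag{4}$$

and the functions $x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis.

### 2.3 Standard Tools

**(T1)** [15], [16]. Consider a countable class of events, each of probability at most $u\le1$. Suppose its $L_1$ covering numbers are at most $\exp(A+K\ln(e/\epsilon))$ for all probability measures and all $\epsilon\le1$, where $A\ge0$ and $K\ge1$. Put $\omega=A+K\ln(e/u)+t$. With probability at least $1-e^{-t}$, all empirical frequencies are within $C(\sqrt{u\omega/m}+\omega/m)$ of the probabilities.

**(T2)** [17]. A list of $t$ polynomials of degree at most $s$ in $d+1$ real variables has at most $(C_dts)^{d+1}$ sign vectors in $\{-,0,+\}^t$.

**(T3)** [18]. The signs of all minors of a real matrix determine the set of sign vectors of its column space.

**(T4)** [19]. Let $X$ be binomial with $m$ trials and mean $a\le m/2$. If $0<\epsilon\le1/2$ and $\epsilon^2a\ge3$, then $\Pr\{X\le(1-\epsilon)a\}\ge e^{-9\epsilon^2a}$.

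## 3 The Positive Region

We show here that, outside the class-margin band, a positive region agrees with a set described by few polynomial coefficients.

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $C,\ c$ | positive constants depending only on $d$, which may change between occurrences |
| $L,\ \Delta$ | the quantities in (2) |
| $\Lambda(\ell)$ | $\ln\big(e+1/(\ell+\Delta/m)\big)$ |
| $\Gamma(\ell)$ | $\Delta\min\{L,\Lambda(\ell)\}+\rho^{-2}\Lambda(\ell)$ |
| $\mathcal P_j$ | real polynomials in $d$ variables of degree at most $j$ |
| $\lVert P\rVert_1$ | sum of the absolute values of the coefficients of $P$ |
| $\mathbb D_r$ | closed complex polydisc of radius $r$ about $0$ |
| $\psi(p,M)$ | $p\ln(e+M/p)$ |

Note that $\Delta\le\Gamma(\ell)\le5\Delta\Lambda(\ell)$.

### 3.2 A Local Description

Taylor approximation of an analytic function to precision $e^{-n}$ uses about $n^d$ coefficients. Its sign needs fewer.

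**Lemma 1.** *Let $1\le N\le n$ be integers and $p=Nn^{d-1}$. There is a set $\mathcal S(N,n)$ of at most $e^{Cpn}$ polynomials with the following properties.*

*(a) It lies in a union of at most $e^{Cp}$ linear subspaces of $\mathcal P_{Cp}$, each of dimension at most $Cp$.*

*(b) Let $g$ be holomorphic near $\mathbb D_4$ and real at real points, with $|g|\le e^N$ on $\mathbb D_4$. If $N<n$, assume also $|g(0)|\ge1/2$. Then some $v\in\mathcal S(N,n)$ has the sign of $g$ at every $x\in[-\frac14,\frac14]^d$ where $|g(x)|\ge e^{-n}$.*

**Proof.** See Appendix A.1. □

A *patchwork* is a set

$$G=\bigcup_{i=1}^k\{x\in Q_i:\ v_i((x-a_i)/b_i)>0\},$$

where the $Q_i$ are disjoint half-open dyadic cubes, $a_i\in\mathbb Q^d$, $b_i\in\mathbb Q_{>0}$ and $v_i\in\mathcal S(N_i,n_i)$. Its *size* is $k$, its *dimension* is $\sum_iN_in_i^{d-1}$, and its *length* is $\sum_iN_in_i^d$. There are countably many patchworks, and their definition does not involve $q$.

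### 3.3 The Effect of the Core-Margin

**Theorem 2.** *Let $q>0$, $f\in\mathcal H_q$, $\|f\|\le1$ and $0<\gamma<\rho\le2$. There is a patchwork $G$ of size at most $C\rho^{-2}$, dimension at most $C\Delta$ and length at most $C\Delta L$ such that*

$$\{f>\rho-\gamma/2\}\subseteq G\subseteq\{f>\rho-\gamma\}.$$

**Proof.** Put $F=f/(\rho-3\gamma/4)$, $B=4/\rho$ and $n=\lceil\ln(4\rho/\gamma)\rceil\le3L$. Then $\|F\|\le B$, and it suffices to obtain

$$\{F\ge1+e^{-n}\}\subseteq G\subseteq\{F>1-e^{-n}\}.\tag{5}$$

Rescale space so that $q=1/2$. The words "dyadic" and "rational" continue to refer to the original coordinates.

*Step 1: Local energy.* Let $\nu(A)$ be the integral (4) for $F$, restricted to $x\in A$. Thus $\nu(\mathbb R^d)\le B^2$. Apply the sub-mean inequality on the unit ball to the squared modulus of $w\mapsto F(x+iy+w)e^{2iy\cdot w}$. This gives

$$|F(x+iy)|^2\le C_0e^{2|y|^2}\nu(x+[-1,1]^d).\tag{6}$$

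Consider only dyadic cubes of side $r\in[1,2\sqrt n)$. The largest of these, the *top* cubes, have side at least $\sqrt n$. Let $Q^*$ be the cube concentric with $Q$ of side $36r$, and put

$$\mathcal E(Q)=2^{d+2}C_0\,\nu(Q^*)/r^d.$$

Call $Q$ *heavy* if $\mathcal E(Q)\ge1$, and *light* otherwise. Inequality (6) has three consequences.

- The mean of $F^2$ over $Q$ is at most $\mathcal E(Q)/4$. So a light cube contains a rational point $a$ with $|F(a)|<1/2$.
- On a light cube of side less than $2$, we have $|F|<1/2$ throughout. So the heavy cubes cover $\{F\ge1\}$.
- For $a\in Q$, the function $g(z)=F(a+4rz)-1$ satisfies

$$\ln|g|\le C\big(r^2+\ln\max\{1,\mathcal E(Q)\}\big)\quad\text{on }\mathbb D_4.\tag{7}$$

*Step 2: Choice of cubes.* Let $Q_1,\dots,Q_k$ be the maximal heavy cubes, with sides $r_i$. They are disjoint, and $\nu(Q_i^*)\ge c\,\mathrm{vol}(Q_i^*)$. Vitali's covering lemma yields

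$$k\le\sum_ir_i^d\le CB^2.\tag{8}$$

On each $Q_i$ we take the polynomial given by Lemma 1, with parameters $N_i$ and $n_i\ge n$ chosen below. This ensures (5).

*Step 3: Cubes that are not top cubes.* Such a $Q_i$ has a light parent. Form $g$ on the parent, using a point $a$ with $|F(a)|<1/2$. By (7), Lemma 1 applies with $N_i=\lceil Cr_i^2\rceil$ and $n_i=\max\{n,N_i\}\le Cn$. These cubes contribute at most $Cn^{d-1}\sum_ir_i^2$ to the dimension.

If $d\ge2$, then (8) gives $\sum r_i^2\le CB^2$. If $d=1$, it gives

$$\sum r_i^2\le CB^2\max_i r_i\le CB^2\min\{\sqrt n,B^2\}.$$

In both cases the contribution is at most $C\Delta$ to the dimension, and hence at most $C\Delta n$ to the length.

*Step 4: Top cubes.* Use any rational $a\in Q_i$ and $N_i=n_i=\lceil C(n+\ln\mathcal E(Q_i))\rceil$. Then $n_i^j\le Cn^j\mathcal E(Q_i)$ for $j=d,d+1$. The enlarged top cubes have bounded overlap, so $\sum\mathcal E(Q_i)\le CB^2n^{-d/2}$. The contributions to the dimension and length are therefore at most $CB^2n^{d/2}$ and $CB^2n^{d/2+1}$.

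If $d\ge2$, then $d/2\le d-1$. If $d=1$, then by (8) a heavy top cube exists only when $\sqrt n\le CB^2$. So these contributions are again at most $C\Delta$ and $C\Delta n$. □

## 4 Generalization Performance

By Theorem 2, it is enough to prove uniform convergence over patchworks. We begin by counting their traces on a finite set.

**Lemma 3.** *On any $M\ge1$ points, patchworks of dimension at most $P$ have at most $e^{C\psi(P,M)}$ traces. Patchworks of size at most $K$ and length at most $A$ have at most $e^{C(A+\psi(K,M))}$ traces.*

**Proof.** Discard the cubes containing none of the points. The nonempty traces of dyadic cubes are pairwise nested or disjoint, so there are at most $2M$ of them. Choosing at most $K$ of them gives at most $e^{C\psi(K,M)}$ possibilities. In the first statement, take $K=P$. The values $p_i=N_in_i^{d-1}$ can be assigned in at most $2^P$ ways, and the values $A_i=N_in_i^d$ in at most $2^A$ ways.

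Let the $i$th cube contain $M_i$ points, so that $\sum M_i\le M$. Write the argument of $v_i$ as $\beta x+\beta'$, with $(\beta,\beta')\in\mathbb R^{d+1}$.

For the first statement, fix $p_i$. The possible $v_i$ lie in at most $e^{Cp_i}$ subspaces of $\mathcal P_{Cp_i}$, each of dimension $p'\le Cp_i$. For $d\ge2$ this holds because at most $p_i$ pairs $(N,n)$ give the value $p_i$. For $d=1$ the single space $\mathcal P_{Cp_i}$ suffices.

Evaluate a basis of one such space at the $M_i$ transformed points. The resulting matrix has at most $\binom{M_i+p'}{p'}$ minors, each of degree at most $Cp_i^2$ in $(\beta,\beta')$. By (T2), they have at most $e^{C\psi(p_i,M_i)}$ sign vectors. By (T3) and Sauer's lemma, each sign vector allows at most $\sum_{j\le p'}\binom{M_i}{j}$ traces. So the $i$th cube carries at most $e^{C\psi(p_i,M_i)}$ traces. The function $\psi$ is increasing, concave and homogeneous of degree one, so $\sum\psi(p_i,M_i)\le\psi(P,M)$.

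For the second statement, fix $A_i$. There are at most $e^{CA_i}$ choices of $v_i$. By (T2), each gives at most $(CA_iM_i)^{d+1}$ traces. Finally, $\sum\ln M_i\le\sum\psi(1,M_i)\le\psi(K,M)$. □

**Theorem 4.** *Let $D$ be any distribution on $\mathbb R^d\times\{\pm1\}$, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds for all $q>0$, all $f\in\mathcal H_q$ with $\|f\|\le1$, all $0<\gamma<\rho\le2$ and all $\ell\in[\hat\ell(f),1]$:*

$$\mathrm{fa}(f)\le\ell+C\left(\sqrt{\ell\,\frac{\Gamma(\ell)+\ln(1/\delta)}m}+\frac{\Gamma(\ell)+\ln(1/\delta)}m\right).\tag{9}$$

*In particular,*

$$\mathrm{fa}(f)\le\hat\ell(f)+C\sqrt{\frac{\Delta+\ln(1/\delta)}m}.\tag{10}$$

**Proof.** Identify a patchwork $G$ with the event $G\times\{-1\}$. Let $p(G)$ be its probability and $\hat p(G)$ its empirical frequency. Consider the classes of Lemma 3 with positive integer parameters, and assign the pair $(A,K)=(0,P)$ to those of the first kind.

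*Step 1: Covering numbers.* We use Dudley's extraction argument [20]. Suppose a class contains $e^x$ events at pairwise $L_1$ distance greater than $\epsilon$. With positive probability, $M=\lceil2x/\epsilon\rceil$ random points separate all pairs. By Lemma 3,

$$x\le CA+CK\ln(4/\epsilon)+CK\ln(1+x/K).$$

The last term is at most $x/2+C'K$. Hence $x\le C(A+K\ln(e/\epsilon))$. This bounds the covering numbers of the class and of its subclasses.

*Step 2: Peeling.* For every class and every integer $j\ge0$, apply (T1) to the members with $p(G)\le2^{-j}$, taking $t=\ln(1/\delta)+j+A+K+1$. The failure probabilities sum to less than $\delta$. Outside these failures, every member of every class with $p=p(G)>0$ satisfies

$$p\le\hat p(G)+C\Big(\sqrt{p\omega/m}+\omega/m\Big),\qquad\omega=A+K\ln(e/p)+\ln(1/\delta).\tag{11}$$

*Step 3: Application to $f$.* Take $G$ from Theorem 2. Then $\mathrm{fa}(f)\le p$ and $\hat p(G)\le\ell$. If $p\le\ell+\Delta/m$, then (9) follows from $\Delta\le\Gamma(\ell)$.

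Otherwise $\ln(e/p)\le2\Lambda(\ell)$. The set $G$ belongs to a class of each kind, and the better of the two gives

$$\omega\le C\min\{\Delta\Lambda(\ell),\ \Delta L+\rho^{-2}\Lambda(\ell)\}+\ln(1/\delta)\le C\Gamma(\ell)+\ln(1/\delta).$$

Substituting this in (11) and solving the quadratic inequality in $\sqrt p$ gives (9).

*Step 4: The additive form.* For (10) we may assume $\Delta+\ln(1/\delta)\le m$. Take $\ell=\hat\ell(f)$ in (9), and use $\Gamma(\ell)\le5\Delta\Lambda(\ell)$, $\ell\Lambda(\ell)\le C$ and $\Lambda(\ell)\le C\sqrt{m/\Delta}$. □

For an ASVM solution we may take $\ell=\mu$. Since (9) is uniform, it remains valid after all ASVM parameters and the kernel width have been tuned on the training set. At fixed $\gamma$, the capacity $\Delta$ decreases in $\rho$ whenever $L\ge(d-1)/2$. This gives a statistical reason for maximizing the core-margin.

## 5 Tightness Evaluation

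We now evaluate (9) against a lower bound and against the earlier results.

### 5.1 A Matching Lower Bound

A *$(k,S)$-configuration with norm $B$ and gap $\eta$* consists of $k$ disjoint groups of $S$ points in $\mathbb R^d$ with the following property. For every selection of one point per group, some $h\in\mathcal H$ with $\|h\|\le B$ exceeds $1+\eta$ at the selected points and is less than $1-\eta$ at the others.

**Lemma 5.** *Let $n\ge1$ be an integer.*

*(a) For all $S$ and $\eta<1$, there is a $(1,S)$-configuration with norm $3$ and gap $\eta$.*

*(b) A $(k,S)$-configuration with norm $B$ yields, for every integer $j\ge1$, a $(jk,S)$-configuration with norm $\sqrt{2j}\,B$ and the same gap.*

*(c) If $d=1$ and $1\le k\le n$, there is a $(k,\lceil e^n\rceil)$-configuration with norm $Ck^{1/4}$ and gap $e^{-Cn}$.*

*(d) If $d\ge2$, there is a $(k,\lceil e^n\rceil)$-configuration with $k\ge n^{d-1}/2$, norm $C$ and gap $e^{-Cn}$.*

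**Proof.** See Appendix A.2. □

**Theorem 6.** *Let $q>0$, $0<\gamma<\rho\le c$, $m\ge C\Delta$ and $\ell\in[0,1]$. There is a distribution $D$ such that, with probability at least $1/2$, some $f\in\mathcal H_q$ with $\|f\|\le1$ satisfies $\hat\ell(f)\le\ell$ and*

$$\mathrm{fa}(f)\ge\hat\ell(f)+c\left(\sqrt{\frac{\ell\,\Gamma(\ell)}m}+\frac{\Gamma(\ell)}m\right).$$

**Proof.** By scaling, take $q=1/2$. All labels will be $-1$. In a configuration with norm $1/\rho$ and gap $\gamma/\rho$, the function $f=(\rho-3\gamma/4)h$ has norm at most $1$. It exceeds $\rho-\gamma/2$ at the selected points and is below $\rho-\gamma$ at the others.

*Step 1: Two configurations.* Parts (a) and (b) of Lemma 5 give such a configuration with $k\ge c\rho^{-2}$ and arbitrary $S$.

If $L$ exceeds a sufficiently large constant, there is a second one with $k\ge c\Delta$ and $S\ge e^n$, where $n=\lfloor cL\rfloor\ge28$. For $d\ge2$, take $\lfloor c\rho^{-2}\rfloor$ copies of (d). For $d=1$, apply (c) with $k_0=\lfloor\min\{n,c^2\rho^{-4}\}\rfloor$ groups and take $\lfloor c\rho^{-2}/\sqrt{k_0}\rfloor$ copies. By discarding groups, assume $k\le\Delta$ in both configurations.

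*Step 2: Undersampled points.* Fix a configuration with $S\ge2e^{27}$. We may assume $k/m\le e^{-60}$. Put

$$\ell'=\min\{\ell,e^{-60}\},\qquad u=\ell'+k/m,\qquad\lambda=\min\{\ln(S/2),\ \tfrac12\ln(1/u)\}\ge27.$$

Give mass $a/m$ to each of $\lceil e^\lambda\rceil$ points in every group, where $a$ is chosen as follows.

- If $\ell'm/k\ge\lambda$, let $a=\ell'm/k$. Call such a point *good* if it is sampled at most $a-\sqrt{a\lambda}/3$ times.
- Otherwise let $a=\lambda/2$. Call such a point *good* if it is never sampled.

The total mass is at most $2e^\lambda\lambda u\le\sqrt u\ln(1/u)\le1/2$. Every group has at least two unused points. Put the remaining mass on one unused point, which will never be selected.

Each weighted point is good with probability at least $e^{-\lambda}$. This follows from (T4) in the first case and from $(1-a/m)^m\ge e^{-2a}$ in the second. Multinomial counts are negatively associated [21], so a group lacks a good point with probability at most $1/e$. By Markov's inequality, with probability at least $1/2$, at least $k/4$ groups contain a good point.

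Select a good point in each of these groups, and a point of mass zero in the others. In both cases $\hat\ell(f)\le\ell'$ and

$$\mathrm{fa}(f)-\hat\ell(f)\ge\tfrac1{12}\max\big\{\sqrt{\ell'k\lambda/m},\ k\lambda/m\big\}.$$

*Step 3: Conclusion.* We have $\ell'\ge c\ell$ and $\ln(1/u)\ge\Lambda(\ell)/2$. The first configuration gives $k\lambda\ge c\rho^{-2}\Lambda(\ell)$, and the second gives $k\lambda\ge c\Delta\min\{L,\Lambda(\ell)\}$. One of these is at least $c\Gamma(\ell)$. If $L$ is bounded by a constant, then $\Gamma(\ell)\le C\rho^{-2}\Lambda(\ell)$, so the first configuration suffices. □

Thus, at constant confidence, (9) is tight throughout this range. Taking $\ell=1$ shows that (10) is tight as well.

### 5.2 Comparison with Margin Bounds

We always have $\Delta\le C\gamma^{-2}$ and $\Lambda(\ell)\le\min\{\ln(e+1/\ell),\ln(e+m/\Delta)\}$. So in the setting of [1], bound (9) implies (3) up to a factor depending on $d$.

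The gain is unbounded as $\rho/\gamma$ grows. For example, fix $\rho$ and let $\gamma=1/m$. Bound (3) and the rate of [6] then say nothing, whereas the excess in (10) is $O(\sqrt{\ln^{d-1}(m)/m})$. When $d=1$, bound (10) stays finite as $\gamma\to0$. Theorem 6 shows that this fails for every $d\ge2$.

### 5.3 Comparison with Covering Bounds

The entropy estimates of [9], [10] contain the volume factor $(R\sqrt q)^d$ and the $(d+1)$th power of the logarithm. In (10), the volume factor is replaced by $\rho^{-2}$, and for $d\ge2$ the power is $d-1$.

### 5.4 The Role of the Dimension

The constants must depend on $d$. Let $\rho\le1/4$, $k=\lfloor1/(10\gamma^2)\rfloor$ and $d\ge kS$. A suitably scaled regular simplex has feature vectors $(e_0+e_i)/\sqrt2$, with orthonormal $e_0,e_1,\dots$. For any set $T$ of $k$ vertices, the vector

$$\sqrt2\Big((\rho-2\gamma)e_0+2\gamma\sum_{i\in T}e_i\Big)$$

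has norm at most $1$. It takes the value $\rho$ on $T$ and $\rho-2\gamma$ at the other vertices. Step 2 above has absolute constants, so the capacity $\gamma^{-2}$ returns when $d$ is unrestricted.

## 6 Conclusions

For the Gaussian kernel in fixed dimension, the uniform false-positive bound depends polynomially on the inverse core-margin and only polylogarithmically on the inverse class-margin. We determined this bound up to constants depending on $d$, with no restriction on the distribution or the kernel width. We have not optimized these constants, and the transition to the capacity $\gamma^{-2}$ as $d$ grows remains open.

## Appendix A

### A.1 Proof of Lemma 1

Write $Q_0=[-\frac14,\frac14]^d$. Cauchy's estimates give $|g_\alpha|\le e^N4^{-|\alpha|}$ for the Taylor coefficients. Fix an integer $h$ with $n\le h\le Cn$ and $2^{d-h}\le e^{-2n}/16$.

Truncate $g$ at degree $h$, and round its coefficients toward zero on a grid of mesh $e^{-Cn}$. The *rounded polynomial* obeys the same coefficient bounds and is within $e^{-n}/2$ of $g$ on $Q_0$. There are at most $\exp(Cn^{d+1})$ rounded polynomials. If $N=n$, they form the required set. From now on let $N<n$.

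If $d=1$, Jensen's formula shows that $g$ has at most $CN$ zeros $a_i$ in $Q_0$, counted with multiplicity. One of the polynomials $\pm\prod(x-a_i)$ has the sign of $g$ on $Q_0$. Since $|g'|\le e^N$ there, points with $|g|\ge e^{-n}$ are at distance at least $e^{-2n}$ from every $a_i$. Rounding the $a_i$ to a grid of mesh $e^{-2n}/2$ proves the lemma.

Now let $d\ge2$, and let $g$ denote the rounded polynomial. Thus $|g(0)|\ge1/4$, and we must match the sign of $g$ wherever $|g|\ge e^{-n}/2$.

*Step 1: A maximal minor.* Let $I=\{\beta:|\beta|\le2h\}$. Let $M$ be the matrix whose rows are the coefficient vectors of $z^\beta g$ for $\beta\in I$, so that $M_{\beta\alpha}=g_{\alpha-\beta}$. Choose a set $A$ of $|I|$ columns maximizing $|\det M_A|$. The submatrix $M_I$ is triangular with diagonal $g(0)$, so $|\det M_A|\ge4^{-|I|}$.

Multiply column $\alpha$ by $2^{|\alpha|}$ and row $\beta$ by $2^{-|\beta|}$. Every row then has norm at most $2^de^N$. Hadamard's inequality gives

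$$\sum_{\alpha\in A}|\alpha|-\sum_{\beta\in I}|\beta|\le CN|I|.$$

Let $E=\{\beta:|\beta|\le h\}\setminus A$. Members of $A\setminus I$ have degree greater than $2h$, so the left side is at least $\sum_{\beta\in I\setminus A}(2h-|\beta|)\ge h|E|$. Therefore

$$|E|\le p_0:=\lceil CNn^{d-1}\rceil.$$

*Step 2: Division.* By Cramer's rule and maximality, all entries of $M_A^{-1}M$ have absolute value at most $1$. So for each $\alpha\in A$, some polynomial multiple of $g$ equals $z^\alpha+\sum_{\beta\notin A}c_{\alpha\beta}z^\beta$ with $|c_{\alpha\beta}|\le1$. Subtracting these multiples, we write every $P\in\mathcal P_h$ as

$$P=Ug+\Pi P+T.\tag{12}$$

Here $\Pi$ is a linear projection onto the span of the monomials in $E$, and $T$ contains only monomials of degree greater than $h$. All coefficients of $Ug$, $\Pi P$ and $T$ are at most $\|P\|_1$ in absolute value. In particular, $|T|\le2^{d-h}\|P\|_1$ on $Q_0$ and $|Ug|\le2^d\|P\|_1$ on $\mathbb D_{1/2}$.

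We also need a bound on $U$. For $x\in Q_0$, let $K_x\le3^d$ be the Poisson kernel on the torus of radius $1/2$, relative to normalized Haar measure. On that torus $|g|\le H:=2^de^N$. By subharmonicity in each variable,

$$\ln|U(x)|\le\int K_x\ln|Ug|+\int K_x\ln\frac H{|g|}\le\ln(2^d\|P\|_1)+3^d\ln\frac H{|g(0)|}.$$

Hence $|U|\le e^{CN}\|P\|_1$ on $Q_0$.

*Step 3: Few subspaces serve every $g$.* Let $R$ be a standard Gaussian matrix with $p_0$ columns, whose rows are indexed by the monomials of $\mathcal P_h$. Let $V\subseteq\mathcal P_h$ be its column space. Say that $V$ *serves* $g$ if for every $P\in\mathcal P_h$ there is $\phi\in V$ with

$$\Pi\phi=\Pi P,\qquad\|\phi\|_1\le Ch^C\|P\|_1.$$

For fixed $g$ this has probability at least $1/2$. The case $E=\emptyset$ is trivial. Otherwise view $\Pi$ as a matrix with $|E|$ rows. It contains an identity block, so $\Pi\Pi^\top\succeq\mathrm{Id}$. Let $R'$ consist of the first $|E|$ columns of $R$. Then $(\Pi\Pi^\top)^{-1/2}\Pi R'$ is a square standard Gaussian matrix.

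With probability at least $3/4$, each column of this matrix is at distance at least $1/(4|E|)$ from the span of the others. In that case $\|(\Pi R')^{-1}\|\le4|E|^{3/2}$. Also $\|R\|\le Ch^d$ with probability at least $3/4$. On both events, $\phi=R'(\Pi R')^{-1}\Pi P$ works.

By a union bound over the rounded polynomials, there is a fixed list of $Cn^{d+1}$ subspaces $V$ such that every $g$ is served by one of them.

*Step 4: Preserving the sign.* Split $g=g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ contains the terms of degree at most $j=\lceil C_1(N+\ln h)\rceil$. Then $\|g_{\rm hi}\|_1\le2^{d-j}e^N$. Choose $\phi\in V$ for $g_{\rm hi}$ as in Step 3, and put $P=\phi-g_{\rm hi}$. Since $\Pi P=0$, identity (12) gives

$$v:=g_{\rm lo}+\phi=(1+U)g+T.$$

For $C_1$ large enough we have $\|P\|_1\le1$, and $|U|\le1/2$ and $|T|\le e^{-n}/16$ on $Q_0$. So wherever $|g|\ge e^{-n}/2$ on $Q_0$, the polynomial $v$ has the sign of $g$ and $|v|\ge e^{-n}/8$.

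Moreover, $\|v\|_1\le H+1$ and $v\in\mathcal P_j+V$. This space lies in $\mathcal P_{Cn}$ and has dimension at most $C(N+\ln h)^d+p_0\le Cp$. In each such space, take an $e^{-n}/16$-net of the $\|\cdot\|_1$-ball of radius $H+1$, with at most $e^{Cpn}$ elements. The union of these nets is the required set $\mathcal S(N,n)$. □

### A.2 Proof of Lemma 5

**Part (a).** Take widely separated points and $h=3e^{-|x-\xi|^2/2}$, where $\xi$ is the selected point.

**Part (b).** Take $j$ widely separated translates of the configuration and add the translated functions. Members of $\mathcal H$ vanish at infinity, and their translates tend weakly to zero. Only finitely many functions are involved. So at a large enough separation all strict inequalities persist, and the squared norms are at most $2jB^2$.

**Part (c).** Let $S=\lceil e^n\rceil$ and $s=\sqrt k\,e^{-n/k}$. Group $j$ consists of the points $\frac s{2k}(2j-2+a/S)\in[0,s]$ for $1\le a\le S$. Given a selection $(\xi_j)$, put $P(x)=\prod_j\big((x-\xi_j)/\sqrt k\big)$. It vanishes at the selected points. At the other points of group $j$,

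$$|P|\ge e^{-n}(2k)^{-k}(j-1)!\,(k-j)!/S\ge\varepsilon:=e^{-Cn}.$$

On $\mathcal P_{2k-1}e^{-x^2/2}$, multiplication by $x$ has norm at most $\sqrt{2k}$. Hence

$$h_1=e^{-2k}(\varepsilon^2/2-P^2)e^{-x^2/2}$$

has norm at most $e^{-2k}(1+(1+\sqrt2)^{2k})\le1$. For a constant $C_2$, it is at least $e^{-C_2n}$ at the selected points and at most $-e^{-C_2n}$ at the others.

Next let $f_0=e^{-x^2/2}\sum_{i<K}(x^2/2)^i/i!$. Then $\|f_0\|^2=\sum_{i<K}\binom{2i}i4^{-i}\le2\sqrt K$. For $K\ge2k$ and $x\in[0,s]$,

$$0\le1-f_0(x)\le(s^2/2)^K/K!\le e^{-2nK/k}.$$

Take $K=\lceil C_2+2\rceil k$ and $h=f_0+h_1$.

**Part (d).** We construct a fixed $f_0\in\mathcal H$ such that, on $\{f_0=1\}$, polynomials of degree $n^{1-c}$ supply about $n^{d-1}$ degrees of freedom at precision $e^{-Cn}$.

*Step 1: A recursion.* Let $t=\sum_jz_j^2-1$ and $b=2\cdot8^{d-1}$. Put

$$\kappa_i=d\,8^i,\quad\theta_i=\frac{2^{-i}}{8\kappa_i},\quad R_i=\theta_i^{-2},\quad\epsilon_i=e^{-i^2\kappa_i},\quad\omega_i=\prod_{l=1}^i(1+t/R_l)^{\kappa_l}.$$

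Define polynomials $g_i$ for $i\ge0$ and $s_i$ for $i\ge1$ by

$$g_i=\omega_i\Big(t+\sum_{l=1}^i\frac{\epsilon_ls_l}{\omega_l}\Big),\qquad s_i=\begin{cases}z_i^{\,i},&i<d,\\ g_{i-d}^{\,b},&i\ge d.\end{cases}$$

Since $4b=8^d$, induction gives $\deg g_i\le4\kappa_i$ and $\deg s_i\le\kappa_i$. Since $\sum\kappa_l/R_l<\infty$, we have $\|\omega_i/\omega_l\|_1\le C$ for $l\le i$. So $\|g_i\|_1\le C(1+\sum_{l\le i}\|s_l\|_1)$, and a second induction gives $\|s_i\|_1\le e^{C\kappa_i}$.

*Step 2: The function $f_0$.* Put $\phi_l=e^{-\theta_l(t+R_l)}$ and

$$W=\frac{1-e^{-t/8}}t\prod_{l\ge1}(1-\phi_l)^{\kappa_l},\qquad f_0=1-tW-\sum_{i\ge1}\epsilon_is_i\frac W{\omega_i}.$$

Write $z=x+iy$ and $\delta_l=e^{-\theta_l(R_l-1)}$, so that $|\phi_l|=\delta_le^{\theta_l(|y|^2-|x|^2)}$. We have $\sum_{l\ge1}\kappa_l\theta_l=1/8$ and $\sum\kappa_l\delta_l<\infty$. Thus the product converges, and all its subproducts are at most $Ce^{|y|^2/8}$ in modulus. Telescoping gives

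$$|1-tW|\le Ce^{|y|^2/4}\Big(e^{-|x|^2/8}+\sum_l\kappa_l\delta_le^{-\theta_l|x|^2}\Big).$$

As $\sum\kappa_l\delta_l\theta_l^{-d/4}<\infty$, formula (4) shows that $1-tW\in\mathcal H$.

Each $W/\omega_i$ is entire, because

$$\frac{1-\phi_l}{1+t/R_l}=R_l\int_0^{\theta_l}e^{-u(t+R_l)}\,du.$$

The right side has modulus at most $R_le^{\theta_l|y|^2}/(1+|x|^2)$. Similarly $|(1-e^{-t/8})/t|\le e^{|y|^2/8}$. Since $\ln R_l\le Cl$, we obtain

$$\Big|\frac{s_iW}{\omega_i}\Big|\le e^{Ci\kappa_i}\,e^{|y|^2/4}(1+|y|)^{\kappa_i}\Big(\frac{1+|x|}{1+|x|^2}\Big)^{\kappa_i}.$$

By (4), $\|s_iW/\omega_i\|\le e^{Ci\kappa_i}$. The series therefore converges in $\mathcal H$, and $\|f_0\|\le C$.

Near $z^0=(0,\dots,0,1)$ we have $f_0=1-W\tilde g$, where the series $\tilde g=t+\sum\epsilon_is_i/\omega_i$ converges uniformly. By induction, every $s_i$ and every $\partial_ds_i$ vanishes at $z^0$. So $\tilde g(z^0)=0$ and $\partial_d\tilde g(z^0)=2$.

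By the implicit function theorem, $\tilde g=0$, and hence $f_0=1$, on a graph $\{(u,\zeta(u))\}$ through $z^0$. Here $\zeta$ is real at real points and holomorphic near a polydisc $\mathbb D_r\subset\mathbb C^{d-1}$, with $r$ depending only on $d$. For a function $P$, write $\bar P(u)=P(u,\zeta(u))$.

*Step 3: Orders of vanishing.* For $i=j+l(d-1)$ with $1\le j\le d-1$ and $l\ge0$, put $J_i=jb^l$. This sequence is strictly increasing, and

$$\kappa_i\le C(b/2)^l\le C2^{-l}J_i.\tag{13}$$

We claim that the lowest homogeneous part of $\bar s_i$ is $\sigma_iu_j^{J_i}$, with $|\sigma_i|\ge e^{-CJ_i}$. On the graph,

$$\bar g_{i-1}=-\bar\omega_{i-1}\sum_{i'\ge i}\epsilon_{i'}\bar s_{i'}/\bar\omega_{i'}.\tag{14}$$

Let $o_i$ be the least order of vanishing at $0$ among the $\bar s_{i'}$ with $i'\ge i$. From (14) and $s_{i+d-1}=g_{i-1}^b$ we get $o_{i+d-1}\ge b\,o_i$. Since $o_1\ge1$, this gives $o_d\ge b\ge d$. Hence $o_i=i$ for $i<d$, and then $o_i\ge J_i$ for all $i$.

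All $\bar\omega_i$ equal $1$ at $0$. So (14) shows that $\bar g_{i-1}=-\epsilon_i\bar s_i$ up to terms of degree greater than $J_i$. The claimed form follows by induction, with $\sigma_i=1$ for $i<d$ and $\sigma_{i+d-1}=(-\epsilon_i\sigma_i)^b$. Finally,

$$\frac{\ln(1/|\sigma_{i+d-1}|)}{J_{i+d-1}}=\frac{\ln(1/|\sigma_i|)}{J_i}+\frac{i^2\kappa_i}{J_i},$$

and the increments are summable by (13). This proves the claim.

*Step 4: A well-conditioned space.* For $\alpha\in\{0,\dots,n-1\}^{d-1}$, write $\alpha_j=\sum_l\alpha_{jl}b^l$ in base $b$, and put

$$P_\alpha=\prod_{j,l}\big(s_{j+l(d-1)}/\sigma_{j+l(d-1)}\big)^{\alpha_{jl}}.$$

By Steps 1 and 3,

$$\|P_\alpha\|_1\le e^{Cn},\qquad\deg P_\alpha\le C\sum_{l\le\log_bn}(b/2)^l\le Cn^{1-c}.$$

The lowest homogeneous part of $\bar P_\alpha$ is the monomial $\prod_ju_j^{j\alpha_j}$. Form the square matrix of Taylor coefficients of the $\bar P_\alpha$ at these $n^{d-1}$ distinct monomials. Ordered by degree, it is triangular with unit diagonal, so its singular values have product $1$. By Cauchy's estimates they are at most $e^{Cn}$. Hence at least half of them are at least $e^{-Cn}$.

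We thus obtain a space $V$ of dimension $k\ge n^{d-1}/2$ with the following property. If $P=\sum c_\alpha P_\alpha\in V$ and $\sum c_\alpha^2=1$, then $\bar P$ has a Taylor coefficient of degree at most $Cn$ and modulus at least $e^{-Cn}$. Consequently

$$\sup_{\mathbb D_{r/2}}|\bar P|\ge e^{-Cn},\qquad\text{while}\qquad\sup_{\mathbb D_r}|\bar P|\le e^{Cn}.$$

Let $\Omega=[-r/2,r/2]^{d-1}$. The two-constants theorem, applied in each variable, gives

$$\sup_{\mathbb D_{r/2}}|\bar P|\le\big(\sup_\Omega|\bar P|\big)^c\big(\sup_{\mathbb D_r}|\bar P|\big)^{1-c}.$$

It follows that $\|P\|_1\le e^{Cn}\sup_\Omega|\bar P|$ for all $P\in V$.

Choose $u^1,\dots,u^k\in\Omega$ maximizing the absolute value of the evaluation determinant of $V$ on the graph. The associated Lagrange polynomials $p_1,\dots,p_k\in V$ satisfy $\bar p_i(u^j)=\mathbf 1_{i=j}$ and $|\bar p_i|\le1$ on $\Omega$. Therefore $\|p_i\|_1\le e^{Cn}$.

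*Step 5: The groups.* Let $\varepsilon=e^{-C_3n}$, with $C_3$ large. Group $j$ consists of the points of the graph above $u^j+(a\varepsilon,0,\dots,0)$, for $1\le a\le\lceil e^n\rceil$. On this group $|p_i-\mathbf 1_{i=j}|\le e^{Cn}\varepsilon$, with $C$ independent of $C_3$. In particular the groups are disjoint.

Given a selection $(\xi_j)$, put

$$F(x)=\frac{\varepsilon^2}2-\sum_jp_j(x)^4\,|x-\xi_j|^2.$$

At a selected point, the sum is at most $e^{Cn}\varepsilon^4\le\varepsilon^2/4$. At any other point of group $j$, the $j$th term is at least $3\varepsilon^2/4$. Moreover $\|F\|_1\le e^{Cn}$ and $\deg F\le Cn^{1-c}$, so

$$\|Fe^{-|x|^2/2}\|\le\|F\|_1\sqrt{(\deg F)!}\le e^{C_4n}$$

for a constant $C_4$. All the points lie in a fixed bounded subset of $\{f_0=1\}$. Hence $h=f_0+e^{-C_4n}Fe^{-|x|^2/2}$ has norm at most $C$ and realizes the selection with gap $e^{-Cn}$. □
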